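\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{Gradient Descent Learns One-hidden-layer CNN for Every\\ Symmetric Patch Distribution: An Output Bias Is Enough}
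\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent for the non-overlapping convolutional ReLU network $f(\vZ,\vw,\va)=\sum_{j=1}^k a_j\sigma(\vw^\top\vZ_j)$, with both the filter $\vw\in\R^p$ and the output weights $\va$ unknown. Du, Lee, Tian, P\'oczos and Singh proved that gradient descent with weight normalization recovers a teacher of this form from Gaussian inputs, and asked what happens without rotational invariance. We answer this question for independent symmetric patches. Once the student has one trainable output bias, randomly initialized gradient descent recovers every teacher, at a linear rate and with constant probability, for \emph{every} symmetric patch distribution with finite nonsingular covariance. The distribution may be discrete, anisotropic or heavy-tailed. With a warm-up, $O(\log(k/\epsilon))$ iterations give accuracy $\epsilon$, where the hidden factor is polynomial in a single condition number of the distribution. For sub-Gaussian patches, polynomially many samples give exact recovery from the empirical loss. The bias cannot be omitted: we construct a symmetric isotropic distribution on which the original algorithm fails with probability $1-e^{-\Omega(p)}$.
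\end{abstract}

\section{Introduction}

Convolutional networks are trained by first-order methods on data that look nothing like white noise. Yet most proofs that these methods recover a planted network assume Gaussian inputs \cite{tian,bg,liyuan,zhong}. Under that assumption the loss is a closed-form function of a few angles and norms, and the dynamics can be followed explicitly.

The basic result for two unknown layers is due to Du, Lee, Tian, P\'oczos and Singh \cite{du}. They showed that randomly initialized gradient descent with weight normalization learns a one-hidden-layer convolutional neural network (CNN) with constant probability, although the loss has a spurious local minimum. They left open the case of inputs that are not rotationally invariant. Even for one ReLU neuron, the known general guarantees ask that the inputs be spread over all directions in a quantitative sense \cite{dlt,ys}. For general symmetric inputs the known algorithms replace the gradient by a different update \cite{gkm,dugoel}. This leads to our question.
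\begin{center}
\emph{Is symmetry of the patches enough for gradient descent itself to learn both layers?}
\end{center}
We show that the answer depends on one scalar parameter. It is yes if the student has an output bias, and no if it does not.

The input consists of $k$ patches $\vZ=(\vZ_1,\dots,\vZ_k)$ in $\R^p$. With $\sigma(t)=\max(t,0)$, the network and the label are
\[
f(\vZ,\vw,\va)=\sum_{j=1}^k a_j\sigma(\vw^\top\vZ_j),\qquad y=f(\vZ,\vw^*,\va^*),\qquad \norm{\vw^*}=1,\quad \va^*\ne\mathbf 0 .
\]
As in \cite{du}, the student uses weight normalization \cite{sk}, that is, $\vw=\vv/\norm{\vv}$. We add an output bias $b$ and minimize the squared loss
\[
L(\vv,\va,b)=\tfrac12\,\E\big[(f(\vZ,\vv/\norm{\vv},\va)+b-y)^2\big]
\]
by Algorithm~\ref{alg}. Its first update is a gradient step of size one on $b$. It has the same effect on the other two updates as mean-only batch normalization \cite{sk} of the output. Freezing $b=0$ gives the algorithm of \cite{du}.

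\begin{algorithm}[tb]
\caption{Gradient Descent with Weight Normalization and an Output Bias}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\vv^0\in\R^p\setminus\{\mathbf 0\}$, $\va^0\in\R^k$, step sizes $\eta_t>0$.
\FOR{$t=0,1,\dots$}
\STATE $b^t\leftarrow \E\big[y-f(\vZ,\vv^t/\|\vv^t\|,\va^t)\big]$
\STATE $\vv^{t+1}\leftarrow\vv^t-\eta_t\nabla_{\vv}L(\vv^t,\va^t,b^t)$
\STATE $\va^{t+1}\leftarrow\va^t-\eta_t\nabla_{\va}L(\vv^t,\va^t,b^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Main Contributions.}
First, we extend the recovery guarantee of \cite{du} from Gaussian patches to independent copies of any symmetric vector $\vz$ with finite nonsingular covariance (Theorems~\ref{thm:main} and~\ref{thm:init}). We assume no density, no isotropy and no moment beyond the second. The rate depends on the distribution only through the condition number
\[
\max_{\norm{\ve}=1}\E(\ve^\top\vz)^2\Big/\min_{\norm{\ve}=1}\big(\E|\ve^\top\vz|\big)^2 .
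\]

Second, for a fixed condition number our iteration bounds do not depend on $p$. With a warm-up they are also logarithmic in $k$. The Gaussian bound of \cite{du} is polynomial in both. The analysis tolerates small violations of symmetry and independence, so it also gives exact recovery from one finite sample that is reused in every iteration (Theorem~\ref{thm:sample}).

Third, we show that the algorithm had to be changed. Without the bias, the theorem of \cite{du} is false for some symmetric isotropic distribution, and polynomially many restarts do not help (Theorem~\ref{thm:fail}).

\medskip\noindent\textbf{Technical Insights.}
A ReLU passes no gradient through inputs on which it is inactive. If the teacher is active there, the student may never notice its error. The bias does notice, and it shifts the residual on the remaining inputs. For symmetric inputs this shift pushes the filter in the right direction. Theorem~\ref{thm:onepoint} makes this precise: the centered loss of one neuron is one-point strongly convex on the whole space.

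Two layers raise a second difficulty. The proof in \cite{du} keeps $\va^\top\va^*$ positive because, for Gaussian inputs, two neurons at an acute angle are positively correlated. This fails for general inputs. The loss can also have kinks, so we cannot rely on its decrease in each step. We therefore use a potential in which every decrease of $\va^\top\va^*$ is paid for by progress of the filter. It is modelled on a conservation law found by Wu et al.\ \cite{wu} for weight-normalized least squares.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:pre} gives the assumptions and the structure of the gradient. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} outlines the convergence proof, and Section~\ref{sec:con} lists open problems. Complete proofs are in the appendix.

\section{Related Works}\label{sec:rel}

Some assumption on the inputs is unavoidable. Learning a non-overlapping CNN is NP-hard for general distributions \cite{bg}, and gradient methods can fail on a single ReLU \cite{ys}.

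\medskip\noindent\textbf{Symmetric inputs without gradient descent.}
Goel, Klivans and Meka \cite{gkm} observed that, under symmetry, a ReLU correlates with a linear function only through its odd part. Their Convotron exploits this by deleting $\sigma'$ from the gradient. Du and Goel \cite{dugoel} extended the method to two unknown layers, and Ge et al.\ \cite{ge} used moments to learn fully connected networks. We also split the ReLU into odd and even parts, but the even part survives in the true gradient and has to be controlled. The algorithm of \cite{dugoel} needs bounded isotropic inputs. It allows dependent and overlapping patches, so our result does not contain theirs.

\medskip\noindent\textbf{The same network with Gaussian input.}
After \cite{du}, Zhou et al.\ \cite{zhou} showed that injected and annealed noise avoids the spurious minimum, and Liu et al.\ \cite{liu} obtained this from a shortcut connection. Cao and Gu \cite{caogu} reached accuracy $\epsilon$ from $\widetilde O((k+p)/\epsilon^2)$ noisy samples, for general monotone activations, with an update in which $\sigma'$ is replaced by a constant. They remark that for ReLU their analysis of this modified update extends to symmetric inputs. The theorems in these three papers are for Gaussian inputs. We do not improve on the single-run success probability of \cite{zhou,liu}, or on the dependence on $k$ in the sample bound of \cite{caogu}.

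\medskip\noindent\textbf{Gradient descent beyond Gaussian input.}
Du, Lee and Tian \cite{dlt} learn a filter under a fixed output layer, assuming that the patches are close to each other and the distribution is angularly smooth. Yehudai and Shamir \cite{ys} learn one neuron when the two-dimensional marginals have densities bounded below near the origin. A recent preprint \cite{recent} studies online SGD for one neuron under product laws, including Rademacher inputs. These works have one unknown layer. Like \cite{liyuan,dlt,ys}, we start from the inner product between the gradient and the direction to the teacher. Our counterexample adapts the coordinate-axis construction of \cite{ys} to symmetric inputs and two layers.

\section{Preliminaries}\label{sec:pre}

Vectors are bold, and $\norm{\cdot}$ is the Euclidean norm. We write $\vw^t=\vv^t/\|\vv^t\|$, let $\phi^t$ be the angle between $\vw^t$ and $\vw^*$, and put $A=\norm{\va^*}$. Gradients are computed by the chain rule with $\sigma'(0)=1/2$. This convention matters only if the patches put mass on hyperplanes. The letter $C$ denotes absolute constants.

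\begin{defn}
For $\mu>0$, a random vector $\vz\in\R^p$ is \emph{$\mu$-symmetric} if $\vz$ and $-\vz$ have the same law and every unit vector $\ve$ satisfies
\[
\E(\ve^\top\vz)^2\le1,\qquad \big(\E|\ve^\top\vz|\big)^2\ge8\mu .
\]
\end{defn}

Necessarily $\mu\le1/8$. The first condition only fixes the units. By compactness of the sphere, every symmetric vector with finite nonsingular covariance is, after multiplication by a scalar, $\mu$-symmetric for some $\mu>0$. If the covariance is the identity and $\E(\ve^\top\vz)^4\le K$ for all unit $\ve$, then H\"older's inequality allows $\mu=1/(8K)$. For example, $\mu=1/24$ works in every dimension for the Gaussian and for the uniform law on $\{\pm1\}^p$.

For $\vu\in\R^p$ define the centered gradient of one neuron,
\[
\vG(\vu)=\Cov\big(\sigma(\vu^\top\vz)-\sigma(\vw^{*\top}\vz),\ \sigma'(\vu^\top\vz)\,\vz\big).
\]

\begin{thm}\label{thm:onepoint}
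If $\vz$ is $\mu$-symmetric, then for every $\vu\in\R^p$ we have $\norm{\vG(\vu)}\le\norm{\vu-\vw^*}$ and
\[
\ip{\vG(\vu)}{\vu-\vw^*}\ \ge\ \tfrac18\big(\E|(\vu-\vw^*)^\top\vz|\big)^2\ \ge\ \mu\norm{\vu-\vw^*}^2 .
\]
\end{thm}

To treat population and empirical losses together, we allow an approximation error in the input law. Let $\mathcal F$ be the class of functions
\[
\vZ\mapsto\sum_{j=1}^k q_j\,\sigma'(\vu^\top\vZ_j)\,\ve^\top\vZ_j,\qquad \norm{\vq}\le1,\quad\norm{\ve}\le1,\quad\vu\in\R^p .
\]

\begin{defn}
A law of $\vZ$ with finite second moments is \emph{$(\mu,\zeta)$-admissible} if there is a $\mu$-symmetric $\vz$ such that
\[
|\Cov(h,h')-\Cov_0(h,h')|\le\zeta\qquad\text{for all }h,h'\in\mathcal F,
\]
where $\Cov_0$ is computed for $k$ independent copies of $\vz$.
\end{defn}

The main case is that of independent, or just pairwise independent, copies of $\vz$. Then $\zeta=0$.

Dividing $\vv,\va,\va^*,b$ by $A$ maps runs of Algorithm~\ref{alg} to runs with the same step sizes. In the convergence analysis we therefore take $A=1$, and we describe a state $(\vv,\va)$ by
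\begin{gather*}
\nu=\norm{\vv},\qquad x=\vw^\top\vw^*,\qquad c=\va^\top\va^*,\qquad \va_\perp=\va-c\va^*,\qquad\beta=\norm{\va_\perp},\\
d=\norm{c\vw-\vw^*},\qquad R=-\ip{\vG(c\vw)}{\vw},\qquad \Pi=\mathbf I-\vw\vw^\top .
\end{gather*}
For $c>0$ we have
\begin{equation}\label{eq:basic}
d^2=(1-c)^2+2c(1-x)=(x-c)^2+\norm{\Pi\vw^*}^2,\qquad |R|\le d .
\end{equation}
In particular $|1-c|$, $|x-c|$ and $\norm{\Pi\vw^*}$ are at most $d$. The next theorem takes the place of the Gaussian gradient formulas.

\begin{thm}\label{thm:grad}
Let the input be $(\mu,\zeta)$-admissible, let $A=1$ and $c>0$, and put
\[
\varepsilon=\beta^2/c+\zeta(1+\beta/c)(d+\beta).
\]
At the bias chosen by Algorithm~\ref{alg},
\[
\nabla_{\vv}L=\frac c\nu\,\Pi\vg,\qquad \nabla_{\va}L=-R\,\va^*+V\va_\perp+\vxi,
\]
where $\norm{\vg-\vG(c\vw)}\le\varepsilon$, $\norm{\vxi}\le\zeta(d+\beta)\le\varepsilon$, and $V=\Var\,\sigma(\vw^\top\vz)\in[2\mu,\frac12]$.
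\end{thm}

\section{Main Result}\label{sec:main}

Throughout the paper we set
\[
r=10^{-4}\mu^2,\qquad \lambda=10^{-6}\mu^3,\qquad \mathcal E_t=\|\vw^t-\vw^*\|^2+\|\va^t-\va^*\|^2/A^2 .
\]
We have not optimized the constants or the powers of $\mu$.

\begin{thm}\label{thm:main}
Suppose that
\[
(\va^0)^\top\va^*>0,\qquad\cos\phi^0\ge-\lambda,\qquad\|\va^0\|^2\le\lambda\,(\va^0)^\top\va^*,\qquad\|\vv^0\|\le\lambda\,(\va^0)^\top\va^*/A,
\]
and that the input is $(\mu,\zeta)$-admissible with $\zeta\le\mu\|\va^0\|/(3A)$. Run Algorithm~\ref{alg} with a constant step size $\eta\le\lambda^2\|\vv^0\|^2/A^2$.

\noindent\textbf{(Phase I: Growth of the Signal)} For some $T_1\le2/(\lambda\eta)$,
\[
\big\|\va^{T_1}(\vw^{T_1})^\top-\va^*\vw^{*\top}\big\|_F\le2rA .
\]
\noindent\textbf{(Phase II: Linear Rate)} For all $t\ge T_1$,
\[
\mathcal E_t\le\frac{A^2}{\|\vv^0\|^2}\,(1-\eta\mu)^{t-T_1}.
\]
\end{thm}

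The first two hypotheses are the sign conditions of \cite{du}, except that the initial angle may be slightly obtuse. The other two ask for a small initialization. A short $\vv^0$ does not change the network. It only makes the filter move faster than the output layer.

The next theorem meets these hypotheses by a random choice that uses only $\mu$ and the variance of the label.

\begin{thm}\label{thm:init}
Let $\delta\in(0,\frac12)$, and let the input be $(\mu,\lambda^2\delta/\sqrt k)$-admissible. Put
\[
s=\sqrt{\Var(y)},\qquad\tau=\lambda^3\delta^2,\qquad\bar\eta=\mu\lambda^2\tau^2,\qquad T(\epsilon)=\frac{C}{\lambda\bar\eta}\log\frac{k}{\tau\epsilon}.
\]
Draw $\vv^0$ and $\va^0$ independently and uniformly from the spheres of radii $s\tau/k$ and $s\lambda\delta/\sqrt k$. With probability at least
\[
\big(\tfrac12-\delta\big)\max\big\{\tfrac12,\ 1-e^{-\lambda^2p/2}\big\},
\]
the following statements hold for all $\epsilon\in(0,1)$.
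\begin{enumerate}
\item[(a)] \emph{Constant step size.} If $\eta_t=\bar\eta/k^2$, then $\mathcal E_t\le\epsilon$ for all $t\ge k^2T(\epsilon)$.
\item[(b)] \emph{Warm-up.} Let $\rho_t=\min\{1,(1+10\bar\eta)^t/k\}$ and $\eta_t=\rho_t\bar\eta$. After each step with $\rho_t<1$, rescale $\vv^{t+1}$ to length $\rho_{t+1}s\tau$. Then $\mathcal E_t\le\epsilon$ for all $t\ge T(\epsilon)$.
\end{enumerate}
With probability at least $1-2\delta$, both statements hold for at least one of the four initializations $(\pm\vv^0,\pm\va^0)$.
\end{thm}

For fixed $\mu$ and $\delta$ we have $T(\epsilon)=O(\log(2k/\epsilon))$, whatever the teacher and the filter size. The device of trying four signs is from \cite{du}.

Gradient descent on a fixed training set is Algorithm~\ref{alg} for the empirical law. So the finite-sample guarantee reduces to checking that this law is admissible.

\begin{thm}\label{thm:sample}
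Let the patches be pairwise independent copies of a $\mu$-symmetric $\vz$. Suppose that $\|\ve^\top\vz\|_{\psi_2}\le K$ for all unit $\ve$, where $K\ge1$. Let $\delta\in(0,\frac12)$, $n\ge 3$ and
\[
\frac{n}{\log^2n}\ \ge\ \frac{CK^4k^3\,(p+\log(k/\delta))}{\lambda^4\delta^2}.
\]
With probability at least $1-\delta$, the empirical law of $n$ independent inputs is $(\mu,\lambda^2\delta/\sqrt k)$-admissible. On this event Theorem~\ref{thm:init} applies to the empirical loss, for every teacher.
\end{thm}

The sample size does not depend on $\epsilon$, so recovery is exact in the limit $t\to\infty$.

\medskip\noindent\textbf{Remark 1:} The bias is needed only during training. For patches distributed as $\vz$, the triangle inequality gives $\E(f(\vZ,\vw^t,\va^t)-y)^2\le2kA^2\mathcal E_t$.

\medskip\noindent\textbf{Remark 2:} The bias does not remove the spurious local minimum. For Gaussian inputs, the formulas of \cite{du} give
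\[
\min_bL=\frac{\pi-1}{4\pi}\big(\norm{\va}^2+A^2\big)-\frac{(\pi-\phi)\cos\phi+\sin\phi-1}{2\pi}\,\va^\top\va^*,
\]
which has a local minimum at $\vw=-\vw^*$, $\va=-\va^*/(\pi-1)$. Some condition on the initialization is therefore necessary.

\subsection{Without the Bias, Gradient Descent Can Fail from Almost Every Start}

\begin{thm}\label{thm:fail}
For all $p,k\ge1$ there is a $\frac1{32pk^2}$-symmetric $\vz$ with identity covariance for which the following holds. Take independent copies of $\vz$ as patches, and let $\vw^*=\one/\sqrt p$ and $\va^*=\one$. Run Algorithm~\ref{alg} with $b^t$ frozen at $0$ and a constant step size $\eta\le\min\{1,\|\vv^0\|^2/k\}$. Assume that $\|\va^0\|\le\sqrt k$, and that $\|\vv^0\|=1$ or $(\va^0)^\top\va^*\ge0$. If $\vw^0$ is uniform on the sphere, then with probability at least $1-2e^{-p/C}$, simultaneously for all such choices,
\[
L(\vv^t,\va^t,0)\ge A^2/64\qquad\text{for all }t .
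\]
\end{thm}

For this teacher the scheme of \cite{du} takes $\|\vv^0\|=1$ and draws $\va^0$ from the ball of radius $\sqrt k$. Thus all four of its sign choices fail for every $\eta\le1/k$, except with exponentially small probability. On the same instance, Theorem~\ref{thm:init} gives recovery in $\mathrm{poly}(p,k)\log(2/\epsilon)$ iterations.

\section{Proof Sketch}\label{sec:sketch}

Section~\ref{sec:qual} explains why the signal $c$ stays positive. Section~\ref{sec:quant} derives the two rates. We assume $A=1$ and the hypotheses of Theorem~\ref{thm:main} on the initialization and the input. We write $\alpha=\|\va^0\|$ and $c_0=(\va^0)^\top\va^*$. A prime denotes the value after one step of size $\eta$. By Theorem~\ref{thm:grad}, the effective step size of the filter is
\[
\gamma=\eta c/\nu^2 .
\]

\subsection{Qualitative Analysis of Convergence}\label{sec:qual}

Theorem~\ref{thm:onepoint} concerns the full gradient of one neuron, while weight normalization keeps only its tangential part. The radial part $R$ thus appears as an error term.

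\begin{lem}[One Step of the Filter]\label{lem:step}
If $c>0$, then $0\le\nu'^2-\nu^2\le\eta c\gamma\norm{\vg}^2$ and
\[
x'-x\ \ge\ \gamma\Big(\mu d^2-(x-c)R-\varepsilon d-\tfrac\gamma2\norm{\vg}^2\Big).
\]
\end{lem}

We have no control on the sign of $R$. However, the same quantity drives the output layer, since $c'-c\approx\eta R$. Define
\[
H=x-c+4\lambda,\qquad \Phi=c^2-\nu^2\Big(\frac1\lambda-2\log H\Big).
\]
To first order, $R$ contributes $2\eta cR$ to the change of $c^2$, and $-2\eta cR$ to the change of $2\nu^2\log H$. It cancels from $\Phi$. The shift $4\lambda$ allows a slightly obtuse start, and the term $\nu^2/\lambda$ keeps $\vv$ short.

Call a state \emph{regular} if
\[
c>0,\qquad H\ge\lambda,\qquad\beta\le\alpha,\qquad\Phi\ge c_0^2/4 .
\]

\begin{lem}[Invariance I: The Signal Grows]\label{lem:regular}
The initial state is regular. Every regular state satisfies $\sqrt\Phi\le c<2$ and $\nu^2\le2\lambda c^2$. If a state is regular, $d\ge r$ and $\gamma\le2\lambda^2$, then the next state is regular and
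\[
\sqrt{\Phi'}\ge\sqrt\Phi+\lambda\eta,\qquad|c'-c|\le4\eta .
\]
This remains true if $\vv'$ is rescaled to any length with $0\le\nu'^2-\nu^2\le32\lambda^2\eta c$.
\end{lem}

\subsection{Quantitative Analysis of the Two Phases}\label{sec:quant}

Since $\sqrt\Phi<2$, Lemma~\ref{lem:regular} can be applied at most $2/(\lambda\eta)$ times in a row. After that $d<r$, and Phase I ends. Near the teacher we switch to the weighted distance
\[
\Psi=\nu^2\norm{\vw-\vw^*}^2+\norm{\va-\va^*}^2=2\nu^2(1-x)+(1-c)^2+\beta^2 .
\]
In the change of $\Psi$ the two contributions of $R$ cancel up to a term of order $d^3$, which is dominated by $\mu d^2$.

Call a state \emph{close} if
\[
\Psi\le2r^2,\qquad1-x\le r,\qquad\nu^2+\Psi\le\tfrac12 .
\]
The second condition is listed separately because $\nu$ can be very small.

\begin{lem}[Invariance II: Contraction near the Teacher]\label{lem:close}
A regular state with $d<r$ is close. If a state is close and $\eta\le\lambda^2\nu^2$, then the next state is close and $\Psi'\le(1-\eta\mu)\Psi$.
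\end{lem}

These two lemmas give Theorem~\ref{thm:main}. The factor $k^2$ in Theorem~\ref{thm:init}(a) arises because a random start has $c_0$ of order $1/k$, and $\nu$ must be smaller still. Once $c$ has grown, $\nu$ and $\eta$ may grow with it. The last sentence of Lemma~\ref{lem:regular} lets them grow geometrically, which gives part (b).

\section{Conclusion and Future Works}\label{sec:con}

With one output bias, gradient descent learns both layers of a non-overlapping CNN from independent patches of any nondegenerate symmetric law with finite variance. Without the bias it does not. The proof uses a one-point inequality and two potentials, and needs neither a formula for the loss nor its smoothness.

Several questions remain. Our tolerance for dependence between patches is of order $1/\sqrt k$, which does not cover overlapping patches in general. The powers of $\mu$ in the iteration bound and the power of $k$ in the sample bound are probably far from optimal. Finally, we do not know whether Theorem~\ref{thm:onepoint} has a useful analogue for several filters.

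\appendix

\section{Proofs of Section~\ref{sec:pre}}

\begin{proof}[Proof of Theorem~\ref{thm:onepoint}]
The bound on $\norm{\vG(\vu)}$ follows from Cauchy--Schwarz, because $\sigma$ is $1$-Lipschitz and $0\le\sigma'\le1$.

For the lower bound, let $X=\vu^\top\vz$, $Y=\vw^{*\top}\vz$ and $\Delta=X-Y$. With $\sgn(0)=0$, put
\[
U=|X|-\tfrac12\big(|Y|+\sgn(X)Y\big),\qquad W=\tfrac12\big(|Y|-\sgn(X)Y\big)\ge0 .
\]
Then $U-W=|X|-|Y|$ and $U+W=\sgn(X)\Delta$. Therefore
\[
\sigma(X)-\sigma(Y)=\tfrac12(\Delta+U-W),\qquad\sigma'(X)\Delta=\tfrac12(\Delta+U+W).
\]
Both $|U-W|$ and $|U+W|$ are at most $|\Delta|$. The first equals $|\Delta|$ if $X=0$, and the second does if $X\neq0$. Hence
\[
|U|+W=\max\{|U-W|,|U+W|\}=|\Delta| .
\]
As functions of $\vz$, $\Delta$ is odd while $U$ and $W$ are even. By symmetry, $\Delta$ has mean zero and is uncorrelated with $U$ and $W$. Using $\Delta^2\ge U^2+W^2$, we obtain
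\begin{align*}
4\ip{\vG(\vu)}{\vu-\vw^*}&=\E\Delta^2+\Var\,U-\Var\,W\\
&\ge\E U^2+(\E W)^2\ \ge\ \tfrac12\big(\E|U|+\E W\big)^2=\tfrac12\big(\E|\Delta|\big)^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $F=f(\vZ,\vw,\va)-y$ and $\vu=c\vw$. The bias equals $-\E F$, so
\[
\nabla_{\vv}L=\frac1\nu\,\Pi\sum_ja_j\mathbf m_j,\qquad(\nabla_{\va}L)_j=\vw^\top\mathbf m_j,\qquad\text{where }\mathbf m_j=\Cov\big(F,\sigma'(\vw^\top\vZ_j)\vZ_j\big).
\]
We set $\vg=c^{-1}\sum_ja_j\mathbf m_j$. Since $c>0$,
\begin{equation}\label{eq:res}
F=\sum_ja_j^*\big(\sigma(\vu^\top\vZ_j)-\sigma(\vw^{*\top}\vZ_j)\big)+\sum_ja_{\perp,j}\,\sigma(\vw^\top\vZ_j).
\end{equation}

Suppose first that the patches are independent copies of $\vz$. Only the $j$-th terms of \eqref{eq:res} contribute to $\mathbf m_j$. Thus $\mathbf m_j=a_j^*\vG(\vu)+a_{\perp,j}\mathbf N$, where $\mathbf N=\Cov(\sigma(\vw^\top\vz),\sigma'(\vw^\top\vz)\vz)$ satisfies $\norm{\mathbf N}\le1$ and $\vw^\top\mathbf N=V$. This gives
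\[
c\vg=c\,\vG(\vu)+\beta^2\mathbf N,\qquad\nabla_{\va}L=-R\va^*+V\va_\perp .
\]

In general, let $\vu_\theta=\vw^*+\theta(\vu-\vw^*)$ and write
\[
\sigma(\vu^\top\vz)-\sigma(\vw^{*\top}\vz)=\int_0^1\sigma'(\vu_\theta^\top\vz)\,(\vu-\vw^*)^\top\vz\;\mathrm d\theta .
\]
So the first sum in \eqref{eq:res} is $d$ times an average of members of $\mathcal F$. The second is $\beta$ times a member of $\mathcal F$. Consequently $|\Cov(F,h)-\Cov_0(F,h)|\le\zeta(d+\beta)$ for all $h\in\mathcal F$. Testing against unit vectors shows that, compared with the independent case, $c\vg$ changes by at most $\norm{\va}\zeta(d+\beta)$ and $\nabla_{\va}L$ by at most $\zeta(d+\beta)$. Since $\norm{\va}\le c+\beta$, the error bounds follow.

Finally, $V\le\E\sigma(\vw^\top\vz)^2=\frac12\E(\vw^\top\vz)^2\le\frac12$. Keeping only the odd part of $\sigma$ gives $V\ge\frac14\E(\vw^\top\vz)^2\ge2\mu$.
\end{proof}

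\section{Proofs of Qualitative Convergence Results}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $\vv'=\nu(\vw-\gamma\Pi\vg)$. Hence $\nu'=\kappa\nu$ with $\kappa^2=1+\gamma^2\norm{\Pi\vg}^2$, and the first claim follows from $\nu^2\gamma=\eta c$.

Next, $\kappa x'=x-\gamma\ip{\vg}{\Pi\vw^*}$ and $\kappa x'-x'\le\kappa-1\le\gamma^2\norm{\vg}^2/2$. Write $\vG=\vG(c\vw)$. By Theorem~\ref{thm:onepoint},
\[
-\ip{\vG}{\Pi\vw^*}=\ip{\vG}{c\vw-\vw^*}+(x-c)\ip{\vG}{\vw}\ge\mu d^2-(x-c)R .
\]
Replacing $\vG$ by $\vg$ costs at most $\varepsilon\norm{\Pi\vw^*}\le\varepsilon d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
From $\alpha^2\le\lambda c_0$ and $c_0\le\alpha$ we get
\begin{equation}\label{eq:small}
c_0\le\alpha\le\lambda,\qquad 3\zeta\le\mu\alpha\le\mu\lambda .
\end{equation}
Whenever $c>0$ and $H\ge\lambda$, we also have $H\le1+4\lambda$, and so
\begin{equation}\label{eq:weight}
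\frac1{2\lambda}\le\frac1\lambda-2\log H\le\frac2\lambda .
\end{equation}
Initially $H\ge2\lambda$ and $\Phi\ge c_0^2-2\lambda c_0^2$, so the initial state is regular.

\emph{Bounds at a regular state.} By \eqref{eq:weight}, $c_0/2\le\sqrt\Phi\le c$ and $\nu^2\le2\lambda c^2$. From $H\ge\lambda$ we get $c\le1+3\lambda$, and therefore $d+\beta\le3$. Then \eqref{eq:small} gives
\[
\varepsilon\le\frac{2\alpha^2}{c_0}+\mu\Big(\alpha+\frac{2\alpha^2}{c_0}\Big)\le3\lambda .
\]
Now assume $d\ge r$ and $\gamma\le2\lambda^2$. Since $\mu r=100\lambda$, we have $\mu d\ge100\lambda$. By Theorems~\ref{thm:onepoint} and~\ref{thm:grad},
\[
\norm{\vg}\le\min\{2d,4\},\qquad c'-c\ge\eta(R-3\lambda),\qquad|c'-c|\le\eta\min\{2d,4\}.
\]
Also $\eta=\gamma\nu^2/c\le2\lambda c\gamma$. Hence $\eta\le4\lambda\gamma$ and $4\eta<c$, and in particular $c'>0$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:nu}
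0\le\nu'^2-\nu^2\le32\lambda^2\eta c .
\end{equation}
The rest of the proof uses $\nu'$ only through \eqref{eq:nu}. It therefore covers the rescaled step as well.

\emph{The orthogonal component.} Since $2\mu\le V\le\frac12$ and $\zeta\le\mu$,
\[
\beta'\le(1-2\eta\mu)\beta+\eta\zeta(d+\beta)\le(1-\eta\mu)\alpha+3\eta\zeta\le\alpha .
\]

\emph{The quantity $H$.} Substitute $x-c=H-4\lambda$ in Lemma~\ref{lem:step}, and use
\[
4\lambda|R|\le4\lambda d,\qquad\varepsilon d\le3\lambda d,\qquad\tfrac\gamma2\norm{\vg}^2\le\lambda d,\qquad|c'-c|\le8\gamma\lambda d .
\]
The result is
\begin{equation}\label{eq:H}
H'\ge(1-\gamma R)H+\gamma d(\mu d-16\lambda)\ge(1-\gamma R)H+84\gamma\lambda d .
\end{equation}
If $H\ge2\lambda$, then $H'\ge(1-3\gamma)H\ge\lambda$. If $H<2\lambda$, then $\gamma RH\le2\gamma\lambda d$, so $H'\ge H\ge\lambda$.

Moreover $H\le d+4\lambda\le2d$. So \eqref{eq:H} gives $H'/H\ge1+\omega$ with $\omega=\gamma(42\lambda-R)$ and $|\omega|\le4\gamma\le\frac12$. Using $\log(1+\omega)\ge\omega-\omega^2$ and $16\gamma\le\lambda$, we get
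\[
\log H'-\log H\ge\gamma(41\lambda-R).
\]

\emph{The potential.} We combine these bounds with $c'^2-c^2\ge2c(c'-c)$, $\nu^2\gamma=\eta c$, \eqref{eq:weight} and \eqref{eq:nu}:
\begin{align*}
\Phi'-\Phi&=(c'^2-c^2)+2\nu^2(\log H'-\log H)-(\nu'^2-\nu^2)\Big(\frac1\lambda-2\log H'\Big)\\
&\ge2\eta c(R-3\lambda)+2\eta c(41\lambda-R)-64\lambda\eta c\ =\ 12\lambda\eta c .
\end{align*}
As $c\ge\sqrt\Phi$ and $c\ge\lambda\eta$, this gives $\Phi'\ge(\sqrt\Phi+\lambda\eta)^2$. All four conditions of regularity now hold at the next state.
\end{proof}

\section{Proofs of Quantitative Convergence Results}

\subsection{The Contraction Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Put $D^2=d^2+\beta^2$. By \eqref{eq:basic}, $\Psi\le D^2$ whenever $\nu^2\le c$.

At a regular state with $d<r$ we have $c\ge1-r\ge\frac12$, $\nu^2\le8\lambda$ and $\beta\le\lambda\le r$. Hence $\Psi\le D^2\le2r^2$ and $1-x\le d^2/(2c)\le r$. The state is close.

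Now take any close state, with $\eta\le\lambda^2\nu^2$. Then $|1-c|$ and $\beta$ are at most $\sqrt2\,r$. So $c\in[0.99,1.01]$, $\gamma\le2\lambda^2$ and $\Psi\le D^2$. Also
\[
D^2\le2r^2+2.02\,r\le4r,\qquad\text{that is,}\qquad D\le\mu/50 .
\]
Since $\zeta\le r$ by \eqref{eq:small}, we have $\varepsilon\le4rD\le\mu D/100$. It follows that $\norm{\vg}\le2D$ and $\norm{\nabla_{\va}L}\le2D$. Lemma~\ref{lem:step} now gives
\begin{equation}\label{eq:x}
x'-x\ge\gamma\Big(\mu d^2-(x-c)R-\frac{\mu D^2}{50}\Big),\qquad0\le\nu'^2-\nu^2\le9\lambda^2\eta D^2 .
\end{equation}

\emph{Decrease of $\Psi$.} We have $\va-\va^*=(c-1)\va^*+\va_\perp$ and $\norm{\va-\va^*}\le D$. Expanding the square and using Theorem~\ref{thm:grad},
\begin{align*}
\|\va'-\va^*\|^2-\norm{\va-\va^*}^2&\le-2\eta\big((1-c)R+2\mu\beta^2-\varepsilon D-2\eta D^2\big)\\
&\le-2\eta\Big((1-c)R+2\mu\beta^2-\frac{\mu D^2}{50}\Big).
\end{align*}
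For the filter, \eqref{eq:x} and $1-x'\le2$ give
\[
2\nu'^2(1-x')-2\nu^2(1-x)\le-2\eta c\Big(\mu d^2-(x-c)R-\frac{\mu D^2}{50}\Big)+4(\nu'^2-\nu^2).
\]
In the sum of these two bounds, the coefficient of $-2\eta R$ is
\[
(1-c)-c(x-c)=(1-c)^2+c(1-x)\in[0,d^2].
\]
Its product with $|R|$ is at most $d^3\le\mu D^2/50$. Therefore
\[
(\Psi'+\nu'^2)-(\Psi+\nu^2)\le-2\eta\mu D^2\Big(0.99-\frac{3.01}{50}\Big)+45\lambda^2\eta D^2\le-\eta\mu D^2 .
\]
So $\Psi+\nu^2$ does not increase. Since $\nu'\ge\nu$ and $\Psi\le D^2$, we also get $\Psi'\le(1-\eta\mu)\Psi$.

\emph{The angle stays small.} If $1-x\le r/2$, then \eqref{eq:x} gives $x-x'\le2\gamma D^2\le16\lambda^2r\le r/2$. If $1-x>r/2$, then $d^2\ge0.99\,r$. In this case $D^2\le2d^2$ and
\[
|x-c|\le3r=0.03\,\mu\sqrt r\le\mu d/2,
\]
so \eqref{eq:x} gives $x'\ge x$. In both cases $1-x'\le r$.
\end{proof}

\subsection{Convergence of Phases I and II}\label{sec:phases}

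\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A=1$. The norm $\nu$ never decreases, so $\eta\le\lambda^2\nu^2$ at all times. At a regular state this gives $\gamma\le\lambda^2c\le2\lambda^2$.

Let $T_1$ be the first time at which $d<r$. By Lemma~\ref{lem:regular} and induction, the state at every finite time $t\le T_1$ is regular and satisfies $\lambda\eta t\le\sqrt{\Phi_t}<2$. Hence $T_1\le2/(\lambda\eta)$. At time $T_1$,
\[
\|\va\vw^\top-\va^*\vw^{*\top}\|_F^2=d^2+\beta^2\le2r^2 .
\]
This proves Phase I.

By Lemma~\ref{lem:close}, the states from time $T_1$ on are close, and $\Psi_t\le(1-\eta\mu)^{t-T_1}$. Since $\nu_0\le\min\{1,\nu_t\}$, we have $\nu_0^2\,\mathcal E_t\le\Psi_t$. This proves Phase II.
\end{proof}

The same argument can be started at any regular state, with any constant step size satisfying $\eta\le\lambda^2\nu^2$ at that state. We use this in the next proof.

\section{Proofs of Initialization Scheme}

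\begin{proof}[Proof of Theorem~\ref{thm:init}]
Take $A=1$ and $\zeta=\lambda^2\delta/\sqrt k$. The label belongs to $\mathcal F$, and its variance for independent copies of $\vz$ is $\Var\,\sigma(\vw^{*\top}\vz)\in[2\mu,\frac12]$. As $\zeta\le\mu$, we get $\mu\le s^2\le1$.

\emph{The good event.} Let $\theta=c_0/\alpha$. It is distributed as one coordinate of a uniform unit vector in $\R^k$. We have $\Pr(|\theta|<\delta/\sqrt k)\le\delta$. For $k\ge3$ this holds because the density of $\theta$ is at most $\sqrt{k/(2\pi)}$. For $k=2$ the probability is $\frac2\pi\arcsin(\delta/\sqrt2)$, and for $k=1$ it is zero. By Markov's inequality, $\Pr(|\theta|>1/(\delta\sqrt k))\le\delta^2$. By symmetry and the spherical cap bound \cite[Lemma~2.2]{ball},
\[
\Pr(\cos\phi^0<-\lambda)\le\min\{\tfrac12,e^{-\lambda^2p/2}\}.
\]
Since $\theta$ is symmetric and independent of $\phi^0$, the event
\[
\frac\delta{\sqrt k}\le\theta\le\frac1{\delta\sqrt k},\qquad\cos\phi^0\ge-\lambda
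\]
has at least the stated probability. With probability at least $1-2\delta$, it holds for one of the four sign choices.

On this event $\alpha=s\lambda\delta/\sqrt k\le\lambda\theta$, which means $\alpha^2\le\lambda c_0$. Also $s\lambda\delta^2/k\le c_0\le\lambda/k$, so $\nu_0=s\tau/k\le\lambda c_0$. Finally $\zeta\le\mu\alpha/3$, because $\lambda\le\mu^{3/2}/3$. The hypotheses of Theorem~\ref{thm:main} on the initialization and the input are satisfied. We also note that
\begin{equation}\label{eq:etabar}
\bar\eta\le\lambda^2(s\tau)^2 .
\end{equation}

\emph{Part (a).} By \eqref{eq:etabar}, $\bar\eta/k^2\le\lambda^2\nu_0^2$. Theorem~\ref{thm:main} gives $\mathcal E_t\le\epsilon$ as soon as
\[
t\ge\frac{k^2}{\bar\eta}\Big(\frac2\lambda+\frac1\mu\log\frac{k^2}{\mu\tau^2\epsilon}\Big).
\]
The right side is at most $k^2T(\epsilon)$.

\emph{Part (b).} Let $T_0\le1+\bar\eta^{-1}\log k$ be the first time at which $\rho_t=1$. For $t\le T_0$ we have $\nu_t=\rho_ts\tau$. We claim that for $t\le T_0$ the state is regular and $c_t\le\rho_t/2$. This holds at $t=0$. Suppose that it holds up to some $t<T_0$. At each time $i\le t$ we have $d_i\ge1-c_i\ge\frac12$. By \eqref{eq:etabar}, $\gamma_i\le\lambda^2c_i/\rho_i\le\lambda^2$. Since $\nu_i\le c_i$,
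\[
0\le\nu_{i+1}^2-\nu_i^2\le30\,\bar\eta\,\nu_i^2=30\,\eta_i\,s\tau\,\nu_i\le32\lambda^2\eta_ic_i .
\]
So Lemma~\ref{lem:regular} applies to each of these steps. The state at time $t+1$ is regular, and
\[
c_{t+1}\le\frac\lambda k+4\bar\eta\sum_{i\le t}\rho_i\le\big(\lambda+0.4(1+10\bar\eta)\big)\rho_t\le\frac{\rho_{t+1}}2 .
\]
This proves the claim.

At time $T_0$ the state is regular with $\nu=s\tau$. From then on the step size is the constant $\bar\eta$, and there is no rescaling. By \eqref{eq:etabar} and Appendix~\ref{sec:phases}, $\mathcal E_t\le\epsilon$ for
\[
t\ge T_0+\frac1{\bar\eta}\Big(\frac2\lambda+\frac1\mu\log\frac1{\mu\tau^2\epsilon}\Big).
\]
The right side is at most $T(\epsilon)$.
\end{proof}

\section{Proof of the Finite-Sample Guarantee}

Write $P$ and $P_n$ for the true and empirical means. We use three standard facts, with $1\le t\le n$; see \cite{ver}.
\begin{enumerate}
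\item[(i)] If $\|X\|_{\psi_1}\le B$, then $|(P_n-P)X|\le CB\sqrt{t/n}$ with probability at least $1-2e^{-t}$. This is Bernstein's inequality.
\item[(ii)] If $|X|\le M$ and a class of sets $\mathcal S$ has VC dimension $m$, then
\[
\sup_{S\in\mathcal S}|(P_n-P)(X\mathbb I_S)|\le CM\sqrt{(m+t)/n}
\]
with probability at least $1-e^{-t}$. This follows from symmetrization, contraction, the VC bound on Rademacher averages, and bounded differences.
\item[(iii)] The unit sphere of $\R^p$ has a $\frac14$-net of size at most $9^p$. The norm of a linear or bilinear form is at most twice its largest absolute value on the net.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Fix two patch indices $i,j$, possibly equal, and two net points $\ve,\ve'$. Let $X$ be either $(\ve^\top\vZ_i)(\ve'^\top\vZ_j)$ or $\ve^\top\vZ_i$. In both cases $\|X\|_{\psi_1}\le CK^2$. Let $\mathcal S$ consist of the intersections of two open or closed halfspaces in the variables $(\vZ_i,\vZ_j)$, where the empty set and the whole space count as halfspaces. Its VC dimension is $O(p)$.

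Choose $M=CK^2\log n$ so that $X_{>}=X\,\mathbb I\{|X|>M\}$ satisfies $P|X_{>}|\le CK^2/n$. For every $S$ we have $|(P_n-P)(X_{>}\mathbb I_S)|\le(P_n+P)|X_{>}|$. Apply (i) to $|X_{>}|$ and (ii) to $X-X_{>}$, with $t=C(p+\log(k/\delta))$. By a union bound, with probability at least $1-\delta$,
\[
\sup_{S\in\mathcal S}|(P_n-P)(X\mathbb I_S)|\le\Delta:=CK^2\log n\,\sqrt{\frac{p+\log(k/\delta)}n}
\]
for all these choices of $X$. By (iii), the bound $2\Delta$ holds for all unit $\ve,\ve'$. The hypothesis on $n$ ensures $2\Delta\le1$.

Let $\psi(\vz)=\sigma'(\vu^\top\vz)\ve^\top\vz$ and $\tilde\psi(\vz)=\sigma'(\tilde\vu^\top\vz)\ve'^\top\vz$. The function $\sigma'$ is the average of the indicators of $(0,\infty)$ and $[0,\infty)$. So the empirical means of $\psi(\vZ_i)$, of $\tilde\psi(\vZ_j)$ and of their product are within $2\Delta$ of the true means. The first two true means are at most $1$ in absolute value. Hence the empirical and true covariances of $\psi(\vZ_i)$ and $\tilde\psi(\vZ_j)$ differ by at most $8\Delta$.

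For $h,h'\in\mathcal F$ with coefficient vectors $\vq,\vq'$, the two covariances therefore differ by at most $8\Delta\|\vq\|_1\|\vq'\|_1\le8k\Delta$. This is at most $\lambda^2\delta/\sqrt k$ by the hypothesis on $n$. By pairwise independence, the true covariance equals $\Cov_0(h,h')$.
\end{proof}

\section{Proof of Failure without the Bias}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\ve_1,\dots,\ve_p$ be the standard basis. Let $\vz$ take each of the $2p$ values $\pm2k\sqrt p\,\ve_i$ with probability $1/(8k^2p)$, and let $\vz=\mathbf 0$ otherwise. Its covariance is the identity, and $\E|\ve^\top\vz|=\|\ve\|_1/(2k\sqrt p)$. This gives the stated value of $\mu$. In this proof $A^2=k$. We show that many coordinates of the filter stay negative forever.

\emph{The loss.} Put $m_*=1/(4k)$, $S=\one^\top\va$, $\va_\perp=\va-(S/k)\one$ and $\omega=\|\vw\|_1/\sqrt p$. Then $\E\sigma(\vw^\top\vz)^2=\norm{\vw}^2/2$, and
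\[
m:=\E\sigma(\vw^\top\vz)=m_*\omega,\qquad Q:=\E\big[\sigma(\vw^\top\vz)\sigma(\vw^{*\top}\vz)\big]=\frac1{2\sqrt p}\sum_i\sigma(w_i).
\]
For a unit vector $\vw$ we have $\omega\le1$ and $0\le Q\le\omega/2$. As a function of an unnormalized filter, the loss without bias is
\[
\ell(\vw,\va)=\tfrac14\norm{\va}^2\norm{\vw}^2+\tfrac12(S^2-\norm{\va}^2)m^2-SQ-(k-1)Smm_*+\text{const}.
\]

\emph{The output layer.} In one step, $\va_\perp$ is multiplied by $1-\eta(\frac12-m^2)\in[0,1-\eta/4]$. With $\Lambda=\frac12+(k-1)m^2\in[\frac12,1]$, the sum evolves by
\[
S'=(1-\eta\Lambda)S+\eta\Lambda\bar S,\qquad\bar S=k\,\frac{Q+(k-1)mm_*}\Lambda .
\]
We have $0\le\bar S\le k$, because
\[
\Lambda-Q-(k-1)mm_*\ge(1-\omega)\big(\tfrac12-(k-1)m_*^2\,\omega\big)\ge0 .
\]
Initially $|S|\le k$. So $|S|\le k$ at all times, and once $S$ is nonnegative it stays nonnegative. Writing $S^-=\max(-S,0)$, we also have $(S')^-\le(1-\eta/2)S^-$. Therefore
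\begin{equation}\label{eq:sums}
\|\va^t_\perp\|^2\le k,\qquad\sum_t\eta\|\va_\perp^t\|^2\le4k,\qquad\sum_t\eta S_t^-\le2k .
\end{equation}

\emph{A negative coordinate of the filter.} Define
\begin{align*}
B&=(S^2-\norm{\va}^2)m-(k-1)Sm_*,\\
J&=SQ-mB=SQ+(\norm{\va}^2-S^2)m^2+(k-1)Smm_* .
\end{align*}
If $w_i<0$, then $\partial\ell/\partial w_i=\frac12\norm{\va}^2w_i-m_*B/\sqrt p$. Homogeneity gives $\ip{\nabla_{\vw}\ell}{\vw}=\frac12\norm{\va}^2-J$. This identity also holds at kinks, since $t\sigma'(t)=\sigma(t)$. So when $v_i<0$,
\begin{equation}\label{eq:coord}
v_i'=\Big(1-\frac{\eta J}{\nu^2}\Big)v_i+\frac{\eta\,m_*B}{\nu\sqrt p}.
\end{equation}
As before, $\nu$ never decreases. Note also that $\norm{\va}^2\ge S^2/k$ and $\norm{\va}^2-S^2\le\norm{\va_\perp}^2$.

Suppose $S\ge0$. Then $B\le(1-\frac1k)S^2m_*-(k-1)Sm_*\le0$ and $J\le\frac k2+k^2m_*^2<k$. Since $\eta/\nu^2\le1/k$, \eqref{eq:coord} shows that a negative coordinate stays negative.

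It remains to treat an initial period with $S<0$. By hypothesis, such a period occurs only if $\|\vv^0\|=1$, so $\nu\ge1$. During it, $B\le2km_*S^-$ and $J\le m_*^2\norm{\va_\perp}^2$. As long as $n_t=-\sqrt p\,v_i^t$ is positive, \eqref{eq:coord} gives
\[
n_{t+1}\ge\big(1-\eta m_*^2\|\va_\perp^t\|^2\big)n_t-2km_*^2\,\eta S_t^- .
\]
If $n_0\ge\frac12$, then \eqref{eq:sums} and induction give
\[
n_t\ge n_0(1-4km_*^2)-4k^2m_*^2\ge\tfrac38-\tfrac14>0
\]
up to and including the first time at which $S\ge0$. In all cases, then, a coordinate with $w_i^0\le-1/(2\sqrt p)$ is negative at all times.

\emph{Conclusion.} Let $N$ be the number of such coordinates. Write $\vw^0$ as a normalized standard Gaussian vector. With probability at least $1-2e^{-p/C}$, this Gaussian vector has norm at most $2\sqrt p$ and at least $p/8$ coordinates below $-1$. Here we use Hoeffding's inequality and $\Pr(\mathcal N(0,1)\le-1)>0.15$. On this event $N\ge p/8$.

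Fix any time, and let $X_j=a_j\sigma(\vw^\top\vZ_j)-\sigma(\vw^{*\top}\vZ_j)$. If $w_i<0$ and $\vZ_j=2k\sqrt p\,\ve_i$, then $X_j=-2k$. Hence $\E X_j^2\ge N/(2p)$. Since $X_j=0$ with probability at least $\frac34$, Cauchy--Schwarz gives $\Var\,X_j\ge\frac34\E X_j^2$. By independence of the patches,
\[
L(\vv,\va,0)\ge\frac12\sum_j\Var\,X_j\ge\frac{3kN}{16p}\ge\frac k{64}.\qedhere
\]
\end{proof}

\end{document}
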